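# Privacy-preserving synthetic data: sharp rates by halving gross errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differential privacy lets a curator publish summaries of a confidential sample, but every summary spends part of a finite budget. A synthetic data set is paid for once and can then be analysed freely. We determine how closely it can reproduce the sample averages of a class of functions, and when its error is negligible next to the sampling error. We first construct an $\varepsilon$-differentially private mechanism that repeatedly halves the number of gross errors separating its fit from the data. We then prove two characterizations. For any bounded class and $0<\beta<1$, an error of order $n^{\beta-1}$ is attainable, for all reference measures and all sufficiently diffuse distributions, if and only if the discrepancy of the class on $k$ points is $O(k^\beta)$. For Vapnik–Chervonenkis classes we find the exact tail condition under which the error can be made $o_P(n^{-1/2})$. It holds whenever the relative entropy to a public reference measure is finite. For half-spaces and bounded densities on $[0,1]^m$, $m\ge2$, the minimax error is of exact order $n^{-1/2-1/(2m)}$. As a consequence, one release reproduces to first order the robust M-estimators and tests of countably many models at once, in any fixed dimension.

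## 1 Introduction

A curator who holds sensitive records can protect them in two ways. She can keep them on a server and return noisy answers to queries, or she can publish artificial records in their place (Rubin, 1993). Differential privacy gives both approaches a formal guarantee.

For the first approach there is a general statistical theory. Smith (2011) showed that many estimators can be made private at no first-order cost. Avella-Medina (2021) obtained private M-estimators and Wald, score and likelihood ratio tests by calibrating noise to the gross-error sensitivity. He also identified the main drawback of remote access: a user who never sees the data cannot explore them or check a model, unless every step of the analysis is given a private version. Synthetic data would remove this drawback. He set them aside because the available constructions (Wasserman and Zhou, 2010; Lei, 2011) rest on density estimates, whose accuracy deteriorates with the dimension.

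This leaves a basic question. An M-estimator sees the empirical distribution $F_n$ only through the averages of its estimating functions. Suppose that the empirical distribution $\tilde F_n$ of the synthetic data satisfies

$$\sqrt n\,\sup_{f\in\mathcal F}|\tilde F_nf-F_nf|\to0\quad\text{in probability}\tag{1}$$

for a class $\mathcal F$ containing those functions. Then the analyst can treat the synthetic records as real, with the usual standard errors and critical values. For which classes and which distributions can a private mechanism achieve (1), and at what rate?

### 1.1 Our contribution

We judge a candidate fit as a robust statistician would, by the number of records that must be declared gross errors before it agrees with the data. One private selection reduces this number by a constant factor. The remaining disagreement involves fewer records, so the next selection is cheaper and more precise. Iterating gives the following results.

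(a) We obtain an $\varepsilon$-differentially private mechanism, on an arbitrary sample space, whose error is controlled by the combinatorial discrepancy of $\mathcal F$. It tolerates arbitrary contamination of a small fraction of the records (Theorems 1 and 2).

(b) We show that discrepancy characterizes the attainable polynomial rates for every bounded class, with no logarithmic loss. In particular, the criterion for an error of $o(n^{-1/2})$ is discrepancy $o(\sqrt k)$. Every uniform Donsker class meets it, and so do some classes that are not Donsker (Theorem 3). For half-spaces we find the minimax rate and a phase transition in the tail of the density (Theorem 4).

(c) For VC classes we find the exact tail condition for (1). It is slightly weaker than finite relative entropy (Theorem 5). One release then supports estimation and testing in countably many models (Corollary 1).

These results concern statistical possibility. Our mechanism is explicit, but we do not claim that it is computationally efficient.

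### 1.2 Related work

Three lines of work are close to ours.

The first gives general mechanisms for linear queries. Blum, Ligett and Roth (2013) obtained error of order $n^{-1/3}$ for VC classes on finite domains, and showed that some restriction is needed on continuous ones. Under approximate privacy, Hardt and Rothblum (2010) reached $n^{-1/2}$ up to logarithms. Haghtalab, Roughgarden and Shetty (2020) extended this to VC classes and bounded densities, and Ghazi et al. (2025) proved relative error bounds on finite domains. Fitzsimons (2026) recently proved the conjectured rate $\{\log|\mathfrak X|\log|\mathcal F|/(\varepsilon n)\}^{1/2}$ under pure privacy; see also Zou (2026). The additive bounds in these papers are at least of the order of the sampling error, so they do not give (1).

The second line connects privacy to discrepancy. Muthukrishnan and Nikolov (2012) proved discrepancy lower bounds. They matched them in average squared error for half-spaces on a public finite point set, under approximate privacy. Nikolov, Talwar and Zhang (2013) treated general finite query families in squared error, up to polylogarithmic factors. Our upper bound holds in the supremum norm, for infinite classes and continuous data, under pure privacy and without such factors.

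The third line treats particular classes or models. Boedihardjo, Strohmer and Vershynin (2024) consider Lipschitz functions, Ding, He and Zhu (2026) consider smooth functions, and Awan and Cai (2025) preserve an efficient estimator in one chosen model. Blanchard, Shetty and Rakhlin (2026) use domination by a reference measure to characterize private learnability. Our question is finer, since it concerns accuracy below $n^{-1/2}$.

Several of our ingredients are known. Scoring an output by a Hamming distance is the inverse sensitivity mechanism of Asi and Duchi (2020), which Hopkins et al. (2023) and Asi, Ullman and Zakynthinou (2023) used to turn robustness into privacy. Fitzsimons (2026) approximates the difference of two data sets by a few records in his analysis. We also use repeated halving as in Matoušek, Welzl and Wernisch (1993), and a double-sample argument in the style of Vapnik and Chervonenkis (1971). To our knowledge, the new steps are the iteration on the number of gross errors and the notion of regularity in Definition 4, which replaces discretization of the sample space.

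### 1.3 Organization of the paper

Section 2 collects background. Section 3 presents the mechanism, its rates and their optimality. Section 4 turns to inference, and Section 5 lists open questions. The proofs are in the appendices.

*Notation.* The sample space $\mathfrak X$ is standard Borel. For $z\in\mathfrak X^k$ let $S(z)=\sum_i\delta_{z_i}$, and let $z_I$ be the subvector indexed by $I$. The Hamming distance is $d_H$. For a signed measure $\mu$ we write $\mu f=\int f\,d\mu$ and $\|\mu\|=\|\mu\|_{\mathcal F}=\sup_{f\in\mathcal F}|\mu f|$.

Every class consists of Borel functions with $|f|\le1$, each of which is a pointwise limit of a sequence from a fixed countable subclass. The minima and selections below can then be taken universally measurable (Bertsekas and Shreve, 1978, Section 7.7). We fix $\varepsilon\in(0,1]$. Constants $c,C$ may depend on $\varepsilon$, the class and the model parameters, but never on $n$, the reference measure or the data distribution.

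## 2 Preliminaries

### 2.1 Differential privacy

**Definition 1.** A randomized map $A$ on $\mathfrak X^n$ is *$(\varepsilon,\delta)$-differentially private* if
$$\mathbb P(A(x)\in\mathcal O)\le e^\varepsilon\,\mathbb P(A(x')\in\mathcal O)+\delta$$
for all events $\mathcal O$ whenever $d_H(x,x')=1$. If $\delta=0$ we call it *$\varepsilon$-differentially private*.

Privacy parameters add under adaptive composition and are unchanged by post-processing. When $\delta=0$, changing $j$ records multiplies probabilities by at most $e^{j\varepsilon}$ (Dwork and Roth, 2014).

Our building block is the exponential mechanism of McSherry and Talwar (2007). Suppose that a bounded score $N(x,z)$ changes by at most one when one record of $x$ changes. Then drawing $z$ with density proportional to $e^{-\varepsilon N(x,z)/2}$, with respect to a fixed probability measure, is $\varepsilon$-differentially private.

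A *release* is a randomized map from $x\in\mathfrak X^n$ to $\tilde x\in\mathfrak X^n$. We write $F_n=S(x)/n$ and $\tilde F_n=S(\tilde x)/n$. A sequence of releases is *faithful for $\mathcal F$ at $F$* if (1) holds for independent observations from $F$.

### 2.2 Gross errors relative to a reference measure

The curator fixes a public probability measure $\nu$ on $\mathfrak X$. It need not resemble the data distribution $F$.

**Definition 2.** The *gross-error fraction* of $F$ at level $t\ge0$ is
$$\tau_F(t)=\sup_A\{F(A)-e^t\nu(A)\}.$$

If $g$ is the density of the absolutely continuous part of $F$, then $\tau_F(t)=1-\int\min(g,e^t)\,d\nu$. Any probability measure $G$ between $\min(g,e^t)\nu$ and $e^t\nu$ is therefore within total variation distance $\tau_F(t)$ of $F$. Thus a sample from $F$ is a sample from a density bounded by $e^t$, apart from an expected fraction $\tau_F(t)$ of gross errors.

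If $F\ll\nu$, then $\tau_F(t)\le F(\log g>t)$. Hence

$$\mathrm{KL}(F\,\|\,\nu)<\infty\quad\Longrightarrow\quad t\,\tau_F(t)\to0.\tag{2}$$

For $a>0$ and a fixed $B\ge1$ we use the model
$$\mathfrak F_a(\nu)=\{F:\ \tau_F(t)\le Bt^{-a}\text{ for all }t\ge1\}.$$
It contains $\nu$ and every $F\ll\nu$ with $F(\log g)_+^a\le B$. No smoothness is imposed.

### 2.3 Discrepancy

**Definition 3.** For $u>0$, $\operatorname{disc}(u)$ is the least number such that, for each integer $0\le k\le u$, any $2k$ points of $\mathfrak X$ can be split into two groups $z,z'$ of size $k$ with $\|S(z)-S(z')\|\le\operatorname{disc}(u)$. Repeated points are allowed.

This function is nondecreasing. The error of repeated halving is measured by
$$\Gamma(u)=\sum_{j\ge0}\frac{1+\operatorname{disc}(2^ju)}{2^ju}.$$
If $\operatorname{disc}(k)\le Kk^\beta$ with $0<\beta<1$, then $\Gamma(u)\le2/u+C_\beta Ku^{\beta-1}$.

## 3 Differentially private data release

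### 3.1 Assumptions

The mechanism is tuned by a number of rounds $R$ and levels $t_0,\dots,t_{R-1}$.

**Condition 1.** The class satisfies $\Gamma(1)<\infty$.

**Condition 2.** We have $n\ge2$, $R\ge1$ and $n2^{-R}\ge96\log n$. The levels are nondecreasing and $t_r\ge r+1$.

Neither condition involves the data, so privacy holds for every data set.

### 3.2 A general construction

We compare the data only with data sets whose parts can be imitated by draws from $\nu$.

**Definition 4.** A data set $x\in\mathfrak X^n$ is *$t$-regular* if the following holds for every $k\ge1$. Whenever $I,J$ are disjoint index sets of size $k$ with $\|S(x_I)-S(x_J)\|\le\operatorname{disc}(k)$,
$$\nu^k\{z:\|S(z)-S(x_I)\|\le\operatorname{disc}(k)\}\ \ge\ e^{-kt}(en/k)^{-5k}.$$

A $t$-regular data set is also regular at every higher level. Lemma 1 shows that a sample from a density bounded by $e^t$ is $t$-regular with high probability, whatever the class.

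For $r=0,\dots,R-1$ put
$$b_r=n2^{-r},\qquad h_r=\min\{r+1,R-r\},\qquad\varepsilon_r=\frac{\varepsilon}{4h_r^2}.$$
Let $W_r\ge2$ be the smallest power of two with

$$t_r+6\log(e2^rW_r)\le\varepsilon_rW_r/32.\tag{3}$$

It satisfies, for an absolute constant $C_0$,

$$W_r\le C_0\,\varepsilon^{-1}h_r^2\{t_r+\log(1/\varepsilon)\}.\tag{4}$$

Let $k_r=\lfloor b_r/W_r\rfloor$ and $\rho_r=3\sum_{j\le r}b_j\Gamma(b_j/W_j)$. The *number of gross errors* of a signed measure $y$ in round $r$ is
$$N_r(x,y)=\min\{d_H(x,x'):\ x'\text{ is }t_r\text{-regular},\ \|S(x')-y\|\le\rho_r\},$$
with the value $n$ if there is no such $x'$. The mechanism has three steps.

1. Set $y_0=S(x^0)$ for a fixed, public, $t_0$-regular data set $x^0$.
2. For $r=0,\dots,R-1$, draw $(z,z')\in\mathfrak X^{k_r}\times\mathfrak X^{k_r}$ with density proportional to
$$\exp\Big\{-\frac{\varepsilon_r}2N_r\big(x,\ y_r+W_r[S(z)-S(z')]\big)\Big\}$$
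with respect to $\nu^{2k_r}$. Set $y_{r+1}=y_r+W_r[S(z)-S(z')]$. If $k_r=0$, set $y_{r+1}=y_r$.
3. Release a data set $\tilde x$ that minimizes $\|S(\tilde x)-y_R\|$ up to an additive error of one.

To see why this works, suppose that the current fit is explained by a data set differing from $x$ in about $b_r$ records. The difference can be approximated by $2k_r$ weighted points. Selecting these points privately misjudges only a fraction of $b_r$ records, and the next round corrects that mistake.

**Theorem 1.** Under Conditions 1 and 2 the mechanism is $\varepsilon$-differentially private. Let $1\le s\le R$, and suppose that $\tau_F(t_r)\le2^{-r}/32$ for all $r<s$. Let $x$ be an independent sample from $F$ in which at most $n2^{-s}/8$ records have been replaced arbitrarily. Then, with probability at least $1-1/n$,

$$\|\tilde F_n-F_n\|\le6\sum_{r<s}2^{-r}\,\Gamma(b_r/W_r)+11\cdot2^{-s}.\tag{5}$$

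### 3.3 Examples

The following bounds are verified in Appendix B.

**Example 1: VC classes.** If a class of sets cuts out $O(k^d)$ subsets of any $k$ points, with $d>1$, then $\operatorname{disc}(k)=O(k^{1/2-1/(2d)})$ (Matoušek, 1995). Half-spaces in $\mathbb R^m$ have $d=m$. Call $\mathcal F$ *VC-major* if the sets $\{f>c\}$, for $f\in\mathcal F$ and $c\in\mathbb R$, form a VC class. Such a class has $\operatorname{disc}(k)=O(k^\beta)$ for some $\beta<1/2$.

**Example 2: Uniform Donsker classes.** These classes, which include all classes with a finite uniform entropy integral, have $\operatorname{disc}(k)=o(\sqrt k)$.

**Example 3: A class that is not Donsker.** On $[0,1)$ take all functions $\sum_{j\ge1}\frac{2^{-j/2}}{3j}\sum_I\pm1_I$, where $I$ ranges over the dyadic intervals of length $2^{-j}$. This class is not Donsker for the uniform distribution, yet $\operatorname{disc}(k)=O(\sqrt k/\log k)$.

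### 3.4 Convergence rates

**Theorem 2.** Let $\operatorname{disc}(k)=O(k^\beta)$ with $0<\beta<1$, and let $a\ne(1-\beta)/\beta$. The mechanism can be tuned so that, for all large $n$, every $\nu$ and every $F\in\mathfrak F_a(\nu)$,
$$\mathbb E\|\tilde F_n-F_n\|\le C\big(n^{\beta-1}+n^{-a/(1+a)}\big).$$
Moreover:

- If $a=(1-\beta)/\beta$, the bound holds with an extra factor $\log^3n$.
- If $a>(1-\beta)/\beta$ and $\operatorname{disc}(k)=o(k^\beta)$, the expected error is $o(n^{\beta-1})$, uniformly in $\nu$ and $F$.
- If $\eta n$ records are replaced arbitrarily, each bound increases by at most $C\eta$. The tuning does not depend on $\eta$.

**Remark 1.** If $\mathfrak X$ is finite and $\nu$ is uniform, every data set is $\log|\mathfrak X|$-regular. Take $t_r=r+1+\log|\mathfrak X|$ and the largest admissible $R$, and put $L=\log(e|\mathfrak X|/\varepsilon)$. When $\operatorname{disc}(k)\le Kk^\beta$, the proof of Theorem 1 gives, for every data set, expected error at most
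$$C_\beta K\Big(\frac L{\varepsilon n}\Big)^{1-\beta}+C_\beta\frac{L\log^4n}{\varepsilon n}.$$
For a class of VC dimension $d\ge2$ the exponent is $1/2+1/(2d)$. It is $1/3$ in Blum, Ligett and Roth (2013) and $1/2$ in Fitzsimons (2026).

### 3.5 Optimality

Define the minimax error
$$\mathcal R_n(\nu)=\inf_A\ \sup_{F\in\mathfrak F_a(\nu)}\mathbb E\|\tilde F_n-F_n\|,\qquad\mathcal R_n=\sup_\nu\mathcal R_n(\nu),$$
where $A$ ranges over all $\varepsilon$-differentially private releases.

**Theorem 3.** Let $\mathcal F$ be any class, $0<\beta<1$ and $a>(1-\beta)/\beta$. Then
$$\mathcal R_n=O(n^{\beta-1})\iff\operatorname{disc}(k)=O(k^\beta),$$
$$\mathcal R_n=o(n^{\beta-1})\iff\operatorname{disc}(k)=o(k^\beta).$$
If $\operatorname{disc}(k)\asymp k^\beta$, then $\mathcal R_n\asymp n^{\beta-1}$. These statements remain true if $(\varepsilon,\delta)$-differentially private releases with $\delta\le1/16$ are allowed.

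For $a>1$, the cost of privacy is thus $o(n^{-1/2})$ exactly when $\operatorname{disc}(k)=o(\sqrt k)$.

The theorem also locates the curse of dimensionality. For Lipschitz functions on $[0,1]^m$, $m\ge2$, the discrepancy is a minimal matching cost of order $k^{1-1/m}$, and the rate is $n^{-1/m}$. For a VC class the exponent exceeds $1/2$ in every dimension.

The lower bound in Theorem 3 uses a least favourable reference measure. For half-spaces the uniform measure suffices, and both terms of Theorem 2 are needed.

**Theorem 4.** Let $\mathcal F$ be the closed half-spaces, let $\nu$ be uniform on $[0,1]^m$ with $m\ge2$, and let $a\ne(m+1)/(m-1)$. Then
$$\mathcal R_n(\nu)\asymp n^{-\min\left\{\frac12+\frac1{2m},\ \frac a{1+a}\right\}}.$$

## 4 Inference from the released data

### 4.1 The entropy threshold

Theorem 4 places the boundary for (1) at $a=1$. We now identify it exactly, using a mechanism that knows nothing about the tail of $F$.

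**Theorem 5.**

(i) Let $\nu$ be arbitrary. Let $\mathcal F_1,\mathcal F_2,\dots$ be classes whose discrepancies are $O(k^{\beta_j})$ with $\beta_j<1/2$, for instance VC-major classes. There is one sequence of $\varepsilon$-differentially private releases that is faithful for every $\mathcal F_j$ at every $F$ with
$$\lim_{t\to\infty}t\,\tau_F(t)=0.$$
In particular, it is faithful whenever $\mathrm{KL}(F\,\|\,\nu)<\infty$.

(ii) Let $\nu$ be uniform on $[0,1]$, and let $\phi\ge0$ be nonincreasing with $t\phi(t)\not\to0$. Every sequence of $\varepsilon$-differentially private releases fails to be faithful for the half-lines at some $F\ll\nu$ with $\tau_F(t)\le\phi(t)$ for all large $t$.

Thus the tail condition needed to release one univariate distribution function is already enough for countably many VC classes together.

### 4.2 Validity of estimators and tests

Let $\Psi(x,\theta)$ be an estimating function, with $\theta$ in an open convex set $\Theta\subset\mathbb R^p$.

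**Condition 3.** The coordinates of the functions $\Psi(\cdot,\theta)$ lie in a fixed multiple of a VC-major class $\mathcal F$. The map $\theta\mapsto F\Psi(\cdot,\theta)$ vanishes at $\theta_0$, is bounded away from zero outside each neighbourhood of $\theta_0$, and has a nonsingular derivative $-M$ there. The map $\theta\mapsto\Psi(\cdot,\theta)$ is continuous at $\theta_0$ in $L_2(F)$.

An M-estimator $\hat\theta$ solves $F_n\Psi(\cdot,\hat\theta)=o_P(n^{-1/2})$. To test $H_0:\theta_{(2)}=0$, let $\hat\theta_R$ solve the first block of equations under this restriction. The statistics of Heritier and Ronchetti (1994) are
$$n\hat\theta_{(2)}^TV^{-1}\hat\theta_{(2)},\qquad nZ^TU^{-1}Z,\qquad2nF_n\{\ell(\cdot,\hat\theta)-\ell(\cdot,\hat\theta_R)\}.$$
Here $Z=F_n\Psi(\cdot,\hat\theta_R)_{(2)}$, and $\ell(x,\cdot)$, when it exists, is a primitive of $\Psi(x,\cdot)$ along segments. The positive definite matrices $V,U$ are fixed or consistently estimated.

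**Corollary 1.** Let the releases be faithful for a VC-major class $\mathcal F$ at $F$.

(i) Under Condition 3, the M-estimators $\hat\theta$ and $\tilde\theta$ of the confidential and the synthetic data satisfy $\sqrt n(\tilde\theta-\hat\theta)\to0$ in probability.

(ii) Suppose also that $H_0$ holds and that the restricted equations satisfy Condition 3. Then each of the three statistics changes by $o_P(1)$ when computed from the synthetic data. The same holds under contiguous alternatives.

(iii) If $T$ is Hadamard differentiable at $F$ with respect to $\|\cdot\|_{\mathcal F}$, then $\sqrt n\{T(\tilde F_n)-T(F_n)\}\to0$ in probability.

The tests therefore keep their asymptotic level and local power, and the analyst makes no correction for privacy.

### 4.3 Example: one release for all formulas

On $\mathbb R^m$ let $\nu$ have density proportional to $(1+|x|)^{-m-1}$. Consider functions $f(x,\theta)$ given by a finite formula built from arithmetic operations, exponentials, logarithms and branching on inequalities, truncated to $[-1,1]$. There are countably many formulas. Each gives a VC-major class, because the real exponential field is o-minimal (Wilkie, 1996) and definable families in such structures are VC (Laskowski, 1992). We take rational parameters and add pointwise limits.

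By Theorem 5, a single release is faithful for all these classes at every Lebesgue density $q$ with
$$\int q\log_+q<\infty,\qquad\int q(x)\log(1+|x|)\,dx<\infty.$$
This covers the estimating functions of quantiles, Huber's Proposal 2, Mallows-type regression and robust logistic regression. It also covers residual distribution functions for diagnostics. The curator does not need to know which of these will be used.

## 5 Concluding remarks

Two quantities govern the accuracy of private synthetic data: the discrepancy of the class, and the tail of the log-density relative to a public measure. For the classes used in robust parametric inference, finite entropy is enough to make privacy free to first order.

Several questions remain open. We do not know whether finite entropy suffices for every class with discrepancy $o(\sqrt k)$; Theorem 2 needs $a>1$. Our sharp statements hold for fixed $\varepsilon$, and a logarithmic gap remains at the critical value of $a$. The tail obstruction in Theorems 4 and 5 is proved only for $\delta=0$. Finally, practical use would require a tractable substitute for $N_r$ and much smaller constants.

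## Appendix A: Proofs of the main results

### Proof of Theorem 1

The argument uses Lemmas 1 and 2, which follow it.

*Privacy.* For fixed $y$, the function $N_r(\cdot,y)$ is either constant or the Hamming distance to a set that does not depend on the data. Round $r$ is therefore $\varepsilon_r$-differentially private. We have $\sum_r\varepsilon_r\le(\varepsilon/4)(\pi^2/3)<\varepsilon$, and the last step is post-processing.

*The bound (4).* Put $T=t_r+\log(1/\varepsilon)\ge r+1$ and $W=KT/\varepsilon_r$ with $K\ge1$. The left side of (3) is at most an absolute multiple of $(1+\log K)T$, and the right side is $KT/32$. So (3) holds for all $K$ above an absolute constant $K_0$. Some $K\in[K_0,2K_0)$ makes $W$ a power of two.

*Regular data sets near $x$.* For each $r<s$ choose $G_r\le e^{t_r}\nu$ within total variation distance $2^{-r}/32$ of $F$. Couple the uncontaminated sample, record by record, with a sample $x^{(r)}$ from $G_r$.

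The number of mismatches is binomial with mean at most $b_r/32$. By Chernoff's bound it exceeds $b_r/16$ with probability at most $e^{-b_r/96}\le n^{-2}$. The contamination affects at most $b_s/8\le b_r/16$ further records. By Lemma 1, outside an event of probability $2s/n^2$,

$$x^{(r)}\text{ is }t_r\text{-regular and }d_H(x,x^{(r)})\le b_r/8\quad\text{for all }r<s.\tag{6}$$

We condition on data sets satisfying (6).

*Induction.* Put $\rho_{-1}=0$ and consider the following statements for $r<s$.

- $(A_r)$ Some $t_r$-regular $x'$ has $\|S(x')-y_r\|\le\rho_{r-1}$ and $d_H(x',x^{(r)})\le b_r$.
- $(B_r)$ $N_r(x,y_{r+1})\le b_r/4$.

Statement $(A_0)$ holds with $x'=x^0$, which exists by Lemma 1 applied to $\nu$.

Assume $(A_r)$, and write $k=k_r$. Apply Lemma 2 to $x'$ and $x''=x^{(r)}$. It gives a set of pairs $(z,z')$, of measure at least $e^{-2kt_r}(en/k)^{-10k}$, on which
$$\|S(x^{(r)})-y_r-W_r[S(z)-S(z')]\|\le\rho_{r-1}+3b_r\Gamma(b_r/W_r)=\rho_r.$$
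By (6), these pairs have score at most $b_r/8$. If $k=0$, this proves $(B_r)$. Otherwise $(B_r)$ fails with conditional probability at most
$$\exp\{-\varepsilon_rb_r/16+2kt_r+10k\log(en/k)\}.$$
The function $u\log(en/u)$ increases on $(0,n]$, and $k\le b_r/W_r$. Hence (3) gives
$$2kt_r+12k\log(en/k)\le\frac{2b_r}{W_r}\{t_r+6\log(e2^rW_r)\}\le\frac{\varepsilon_rb_r}{16}.$$
The failure probability is therefore at most $(en/k)^{-2k}\le n^{-2}$.

If $(B_r)$ holds, some $t_r$-regular $x'$ has $\|S(x')-y_{r+1}\|\le\rho_r$ and $d_H(x,x')\le b_r/4$. It is also $t_{r+1}$-regular. When $r+1<s$, (6) gives $d_H(x',x^{(r+1)})\le b_{r+1}/2+b_{r+1}/8$, which proves $(A_{r+1})$.

*Conclusion.* Statement $(B_{s-1})$ holds with probability at least $1-3R/n^2\ge1-1/n$. With $b_s=n2^{-s}$, it implies $\|S(x)-y_s\|\le\rho_{s-1}+b_s$, because replacing one record changes $S$ by at most two in norm.

Each later round moves $y$ by at most $2k_rW_r\le2b_r$, whatever it selects. Thus $\|S(x)-y_R\|\le\rho_{s-1}+5b_s$. Since $x$ is a candidate in the last step,
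$$\|S(\tilde x)-S(x)\|\le2(\rho_{s-1}+5b_s)+1\le2\rho_{s-1}+11b_s.$$
Dividing by $n$ gives (5). ∎

**Lemma 1.** An independent sample $X$ of size $n$ from a probability measure $G\le e^t\nu$ is $t$-regular with probability at least $1-n^{-2}$.

*Proof.* Fix disjoint $I,J$ of size $k$ and condition on $X_I$. Suppose that the set $\{z:\|S(z)-S(X_I)\|\le\operatorname{disc}(k)\}$ has $\nu^k$-measure below $e^{-kt}(en/k)^{-5k}$. Since $G^k\le e^{kt}\nu^k$, the vector $X_J$ falls in this set with probability at most $(en/k)^{-5k}$.

There are at most $(en/k)^{2k}$ pairs $I,J$. The probability of any violation is thus at most $\sum_{k\le n}(en/k)^{-3k}\le n(en)^{-3}$. ∎

**Lemma 2.** Let $x',x''$ be $t$-regular with $d_H(x',x'')\le b$, where $0<b\le n$. Let $W=2^i\ge2$ and $k=\lfloor b/W\rfloor$. The pairs $(z,z')\in\mathfrak X^k\times\mathfrak X^k$ with
$$\|S(x'')-S(x')-W[S(z)-S(z')]\|\le3b\,\Gamma(b/W)$$
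have $\nu^{2k}$-measure at least $e^{-2kt}(en/k)^{-10k}$, read as one when $k=0$.

*Proof.* Choose an index set $I_i$ of size $kW$ outside which $x'$ and $x''$ differ in fewer than $W$ places. The records outside $I_i$ contribute at most $2W$ in norm. This settles the case $k=0$, since $b\Gamma(b/W)\ge W$.

For $k\ge1$, halve the records of $x''$ in $I_i$ repeatedly. We obtain $I_i\supset\dots\supset I_0$ with $|I_l|=2^lk$ and
$$\|S(x''_{I_{l+1}})-2S(x''_{I_l})\|\le\operatorname{disc}(2^lk).$$
Multiplying by $2^{i-l-1}$ and summing gives
$$\|S(x''_{I_i})-WS(x''_{I_0})\|\le\frac W2\sum_{l<i}2^{-l}\operatorname{disc}(2^lk).$$
The sets $I_0$ and $I_1\setminus I_0$ satisfy the hypothesis of Definition 4. Hence $\|S(z)-S(x''_{I_0})\|\le\operatorname{disc}(k)$ on a set of $z$ of measure at least $e^{-kt}(en/k)^{-5k}$.

Repeat the construction for $x'$, starting from the same $I_i$, to obtain a set of $z'$. On the product of the two sets, the total error is at most
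$$W\sum_{l<i}2^{-l}\operatorname{disc}(2^lk)+2W\{1+\operatorname{disc}(k)\}\le3b\,\Gamma(b/W).\qquad∎$$

### Proof of Theorem 2

Let $R$ be the largest integer with $2^{R(1+1/a)}\le n$, and take $t_r=r+1+(32B2^r)^{1/a}$. Then $2^{-R}\asymp n^{-a/(1+a)}$, so Condition 2 holds for large $n$. Every $F\in\mathfrak F_a(\nu)$ has $\tau_F(t_r)\le2^{-r}/32$. By (4),

$$b_r/W_r\ge c\,n2^{-r(1+1/a)}h_r^{-2}\ge c\,2^{R-r}(R-r)^{-2}.\tag{7}$$

These numbers are bounded away from zero, so $\Gamma(b_r/W_r)\le C(b_r/W_r)^{\beta-1}$. Put $\zeta=1-(1+1/a)(1-\beta)$, which is positive exactly when $a>(1-\beta)/\beta$. Then

$$2^{-r}\Gamma(b_r/W_r)\le Cn^{\beta-1}h_r^2\,2^{-\zeta r}.\tag{8}$$

We sum (8) over $r<R$.

- If $\zeta>0$, use $h_r\le r+1$. The sum is $O(n^{\beta-1})$.
- If $\zeta<0$, use $h_r\le R-r$. The sum is at most $Cn^{\beta-1}2^{-\zeta R}\le C2^{-R}$.
- If $\zeta=0$, the sum is $O(n^{\beta-1}R^3)$.

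Apply Theorem 1 with $s=R$. Its exceptional event contributes at most $2/n$ to the expectation.

If $\operatorname{disc}(k)=o(k^\beta)$, then $\Gamma(u)=o(u^{\beta-1})$ as $u\to\infty$. By (7), the left side of (8) is $o(n^{\beta-1})$ for each fixed $r$. When $\zeta>0$, dominated convergence gives the same order for the sum, and $2^{-R}=o(n^{\beta-1})$.

Under contamination we may assume $\eta\le1/16$. Apply Theorem 1 with the largest $s\le R$ such that $\eta\le2^{-s}/8$. Then $2^{-s}\le2^{-R}+16\eta$. ∎

### Proof of Theorem 3

The upper bounds follow from Theorem 2. For the converse, let $k\le n$ and take any $2k$ points, arranged in $k$ pairs. Generate a record as follows. Draw a slot uniformly from $\{1,\dots,n\}$. If the slot is $j\le k$, choose a member of pair $j$ by a fair coin; otherwise take a fixed point. Let $\nu$ be the law of this record, and let $F=\nu$.

In a sample of size $n$, call a record *free* if its slot is at most $k$ and is drawn by no other record. There are at most $k$ free records, and their expected number is $k(1-1/n)^{n-1}\ge k/e$.

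Apply Lemma 3 below, letting $\xi$ consist of all slots and the coins of the records that are not free. Take releases whose risks approach $\mathcal R_n(\nu)$; there are only finitely many possible splits. We find that at least $k/22$ of the pairs can be split with error at most $44n\mathcal R_n$. Splitting the remaining points optimally gives

$$\operatorname{disc}(k)\le44n\mathcal R_n+\operatorname{disc}(21k/22),\qquad k\le n.\tag{9}$$

Iterate (9), taking $n=k$ at each step. This gives $\operatorname{disc}(k)\le44\sum_jn_j\mathcal R_{n_j}$, where $n_0=k$, $n_{j+1}=\lfloor21n_j/22\rfloor$ and the sum stops when $n_j=0$. Both converse implications follow by comparison with a geometric series.

If $\operatorname{disc}(k)\asymp k^\beta$, iterate (9) $J$ times with $n$ fixed:
$$cn^\beta\le44Jn\mathcal R_n+C(21/22)^{J\beta}n^\beta.$$
A large constant $J$ gives $\mathcal R_n\ge c'n^{\beta-1}$. Lemma 3 allows $\delta\le1/16$, so the last assertion follows too. ∎

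The next lemma is a form of the reconstruction argument of Dinur and Nissim (2003) and Muthukrishnan and Nikolov (2012).

**Lemma 3.** Suppose that a random element $\xi$ determines an index set $\mathcal I$, points $v_i,v_i'$ for $i\in\mathcal I$, and all records outside $\mathcal I$. Given $\xi$, let each $X_i$ with $i\in\mathcal I$ equal $v_i$ or $v_i'$ according to independent fair coins. Assume that $|\mathcal I|\le k$ and $\mathbb E|\mathcal I|\ge k/e$.

If an $(\varepsilon,1/16)$-differentially private release has $\mathbb E\|S(\tilde X)-S(X)\|\le\alpha$, then for some value of $\xi$ there are $\mathcal J\subset\mathcal I$ and signs with
$$|\mathcal J|\ge k/22,\qquad\Big\|\sum_{i\in\mathcal J}\pm(\delta_{v_i}-\delta_{v_i'})\Big\|\le44\alpha.$$

*Proof.* Redraw the vector of coins from its conditional law given $(\xi,\tilde X)$, independently of the original vector. Call the resulting data set $X'$, and let $\mathcal J$ index the coins that changed. Since $(X',\tilde X)$ has the same law as $(X,\tilde X)$, we have $\mathbb E\|S(X)-S(X')\|\le2\alpha$.

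Let $\pi_i$ be the conditional probability of heads for coin $i$. That coin changes with probability $2\pi_i(1-\pi_i)\ge\min(\pi_i,1-\pi_i)$. Given $\xi$, the mean of this minimum is the smallest error probability for guessing the coin from $\tilde X$. By privacy it is at least $(15/16)/(1+e^\varepsilon)\ge1/4$.

Hence $\mathbb E|\mathcal J|\ge k/11$, and so $\mathbb P(|\mathcal J|\ge k/22)\ge1/22$. On that event the conditional mean of $\|S(X)-S(X')\|$ is at most $44\alpha$. ∎

### Proof of Theorem 4

The upper bound follows from Theorem 2 and Example 1. We prove the two lower bounds separately, using Lemmas 4 and 5 below.

*The discrepancy term.* Take $F=\nu$. Draw $2n$ independent uniform points $v_i,v_i'$, and choose each $X_i$ from its pair by a fair coin. Let $\mathcal I$ contain those $i$ for which each of $v_i,v_i'$ is at distance at least $\lambda$ from all the other $2n-1$ points. For $\lambda=c_mn^{-1/m}$ with $c_m$ small, a union bound gives $\mathbb E|\mathcal I|\ge n/2$.

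Apply Lemma 3 with $k=n$, and then Lemma 4. Every private release satisfies
$$44n\,\mathbb E\|\tilde F_n-F_n\|\ge c\sqrt{\lambda n}.$$
This is the bound of order $n^{-1/2-1/(2m)}$.

*The tail term.* Put $t_*=(4n)^{1/(1+a)}$, $w=t_*^{-a}$ and $N=\lfloor e^{t_*}\rfloor$, and take $G=\nu$ in Lemma 5. Each $F^l$ has $\tau_{F^l}(t)\le w$ for all $t$, and $\tau_{F^l}(t)=0$ for $t\ge t_*$. So $F^l\in\mathfrak F_a(\nu)$. Since $nw=t_*/4$, the bound in Lemma 5 tends to zero. Therefore $\mathcal R_n(\nu)\ge cw\asymp n^{-a/(1+a)}$. ∎

The first lemma is classical (Alexander, 1990). We include a proof by the Fourier method described in Beck and Chen (1987).

**Lemma 4.** Let $\mu$ consist of $K$ charges $\pm1$ in $[0,1]^m$, with total mass zero and mutual distances at least $\lambda$. For the class of half-spaces, $\|\mu\|^2\ge c_m\lambda K$.

*Proof.* For a unit vector $u$, the function $t\mapsto\mu\{x:u\cdot x\le t\}$ vanishes for $|t|>\sqrt m$. Its Fourier transform at $s$ has modulus $|\hat\mu(su)|/|s|$. Plancherel's theorem and integration over $u$ give
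$$\|\mu\|^2\ge c\int|\hat\mu(\omega)|^2|\omega|^{-m-1}\,d\omega.$$
Fix a nonzero smooth function $\varphi$ supported in the open ball of radius $1/2$, and put $\varphi_\lambda=\lambda^{-m}\varphi(\cdot/\lambda)$. Since $|\hat\varphi(\lambda\omega)|^2\le C|\lambda\omega|^{-m-1}$, the right side is at least $c\lambda^{m+1}\|\mu*\varphi_\lambda\|_2^2$. The $K$ translates of $\varphi_\lambda$ have disjoint supports, so this equals $c\lambda K\|\varphi\|_2^2$. ∎

The second lemma is a packing argument, as in Hardt and Talwar (2010).

**Lemma 5.** Let $\nu$ be uniform on $[0,1]^m$, $m\ge1$, and let $\mathcal F$ contain the indicators of all sets $\{x_1\le c\}$. For $l=1,\dots,N$ put
$$H_l=\{(l-1)/N<x_1\le l/N\},\qquad F^l=(1-w)G+w\,\nu(\cdot\mid H_l),$$
where $G$ is any fixed distribution. Every $\varepsilon$-differentially private release satisfies
$$\frac1N\sum_l\mathbb P_{F^l}\big(\|\tilde F_n-F_n\|<w/8\big)\le\frac4{nw}+\frac{4e^{2nw}}{wN}.$$

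*Proof.* Let $l$ be uniform, and let $K$ count the records drawn from the second component. By Chebyshev's inequality, $nw/2\le K\le2nw$ outside an event of probability $4/(nw)$. In that range, an error below $w/8$ forces $\tilde F_n(H_l)>w/4$.

Replace the $K$ records by a fixed point. The release is then independent of $l$. At most $4/w$ slabs have mass above $w/4$, so $\tilde F_n(H_l)>w/4$ has probability at most $4/(wN)$. Restoring the records multiplies this by at most $e^{\varepsilon K}\le e^{2nw}$. ∎

### Proof of Theorem 5

(i) *One class and one accuracy.* Fix a class with exponent $\beta\in(0,1/2)$ and a number $\kappa\in(0,1]$. Let $R$ be the largest integer with $2^R\le\sqrt n/\kappa$, and put $t_r=\kappa^22^r+\log_2n$. Condition 2 holds for large $n$.

If $t\tau_F(t)\to0$, then for large $n$ and all $r$,
$$\tau_F(t_r)\le\frac{\sup_{t\ge\log_2n}t\,\tau_F(t)}{\kappa^22^r}\le\frac{2^{-r}}{32}.$$
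By (4),
$$W_r/b_r\le Ch_r^2\{4^{r-R}+2^r(\log n)/n\}.$$
For large $n$ this is bounded by a constant that does not depend on $\kappa$. Therefore
$$\sum_{r<R}2^{-r}\Gamma(b_r/W_r)\le C2^{-R}\sum_{j\ge1}j^22^{-(1-2\beta)j}+C\Big(\frac{\log n}n\Big)^{1-\beta}\sum_{r\ge0}(r+1)^22^{-\beta r}.$$
Both series converge, the second term is $o(n^{-1/2})$, and $2^{-R}\le2\kappa/\sqrt n$. Theorem 1 with $s=R$ gives

$$\mathbb P\big(\sqrt n\,\|\tilde F_n-F_n\|\le C\kappa\big)\to1,\tag{10}$$

where $C$ depends only on the class and the privacy parameter.

*Combining the releases.* Let $\mathcal G_1,\mathcal G_2,\dots$ list each of the given classes infinitely often. Run $j$ treats $\mathcal G_j$ with privacy parameter $\varepsilon2^{-j}$, and with $\kappa$ so small that $C\kappa\le1/j$ in (10). At sample size $n$, carry out runs $1,\dots,J_n$, where $J_n\le n$ is the largest index up to which all runs satisfy Condition 2. Then $J_n\to\infty$.

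Find the largest $J\le J_n$ for which some data set has empirical distribution within $1/(j\sqrt n)$ of that of release $j$, in $\|\cdot\|_{\mathcal G_j}$, for every $j\le J$. Publish such a data set. This is $\varepsilon$-differentially private by composition.

Fix $j$. By (10), with probability tending to one the confidential data satisfy the first $j$ constraints. Then $J\ge j$, and the published data set is within $2/(j\sqrt n)$ of $F_n$ in $\|\cdot\|_{\mathcal G_j}$. Each class occurs with arbitrarily large $j$, which proves faithfulness. The last assertion follows from (2).

(ii) There are $c>0$ and numbers $t_k$ with $t_1\ge2c+1$, $t_{k+1}\ge2t_k$ and $\phi(t_k)\ge c/t_k$. Put $w_k=c/(2t_k)$ and $N_k=\lfloor e^{t_k}\rfloor$. Independently for each $k$, choose $H^k$ uniformly among $N_k$ equal subintervals, and set
$$F=\Big(1-\sum_kw_k\Big)\nu+\sum_kw_k\,\nu(\cdot\mid H^k).$$
Let $t_{k-1}\le t\le t_k$. The first term and the components of index below $k$ have total density at most $N_{k-1}\le e^t$. Hence
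$$\tau_F(t)\le\sum_{j\ge k}w_j\le c/t_k\le\phi(t).$$

Take $n_k=\lfloor t_k/(4w_k)\rfloor$, and apply Lemma 5 conditionally on all intervals except $H^k$. Averaged over the intervals, the probability of an error below $w_k/8$ at sample size $n_k$ is $O(1/t_k)$. This is summable. By Fubini's theorem, for almost every choice of the intervals these probabilities tend to zero. Since $\sqrt{n_k}\,w_k\to\sqrt{c/8}$, the releases are not faithful at such an $F$. ∎

### Proof of Corollary 1

A bounded VC-major class is Donsker. Faithfulness gives $F_n\Psi(\cdot,\tilde\theta)=o_P(n^{-1/2})$, so $\tilde\theta$ is itself an approximate root of the confidential equations. Under Condition 3, every such root equals
$$\theta_0+M^{-1}F_n\Psi(\cdot,\theta_0)+o_P(n^{-1/2})$$
(van der Vaart, 1998, Theorems 5.9 and 19.26). This proves (i), and the same argument applies to the restricted estimators.

Asymptotic equicontinuity and differentiability give, uniformly on $O(n^{-1/2})$-neighbourhoods of $\theta_0$,

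$$F_n\Psi(\cdot,\theta)=F_n\Psi(\cdot,\theta_0)-M(\theta-\theta_0)+o_P(n^{-1/2}).\tag{11}$$

By faithfulness, $\tilde F_n\Psi(\cdot,\theta)$ has the same expansion. Together with (i), this settles the Wald and score statistics.

The likelihood ratio statistic is $2n$ times the line integral of (11) from $\hat\theta_R$ to $\hat\theta$. The integrand and the length of the segment are $O_P(n^{-1/2})$. Passing to the synthetic data changes the integrand and the endpoints by $o_P(n^{-1/2})$, so the statistic changes by $o_P(1)$. Convergence in probability persists under contiguous alternatives, which proves (ii).

Finally, $\sqrt n(F_n-F)$ and $\sqrt n(\tilde F_n-F)$ converge jointly to the same Gaussian process. The functional delta method gives (iii). ∎

## Appendix B: Discrepancy bounds

**Example 1.** Matoušek (1995) shows that a set system with shatter function $O(k^d)$, $d>1$, admits signs on any $k$ points whose sum over every set is $O(k^{1/2-1/(2d)})$. Add $\mathfrak X$ to the system. Flipping signs until the total is zero then at most doubles the bound, and gives a split into equal groups.

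For a VC-major class and $\mu$ of total mass zero, $\mu f=\int_{-1}^1\mu\{f>c\}\,dc$. The bound for the sets $\{f>c\}$ therefore transfers to $\mathcal F$.

**Example 2.** We use the partial colouring method of Beck (1981); see Mendelson (2011) for related results. By Giné and Zinn (1991), a bounded uniform Donsker class has two properties, uniformly over finitely supported distributions $Q$. The isonormal Gaussian process on $L_2(Q)$ has bounded expected supremum over $\mathcal F$. Its expected oscillation over pairs within distance $\lambda$ tends to zero with $\lambda$.

Given $\eta>0$, choose $\lambda$ so that this oscillation is at most $\eta$. By Sudakov's inequality, $\mathcal F$ has a $\lambda$-net of size at most some $N$ that does not depend on $Q$.

Arrange any $2k$ points in pairs $(v_i,v_i')$, and let $Q$ be their empirical distribution. For $\sigma\in\{\pm1\}^k$ put $\mu_\sigma=\sum_i\sigma_i(\delta_{v_i}-\delta_{v_i'})$. Rademacher averages are at most $\sqrt{\pi/2}$ times Gaussian ones. So, for at least half of all $\sigma$, the oscillation of $f\mapsto\mu_\sigma f$ at scale $\lambda$ is at most $8\eta\sqrt k$.

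Sort these $\sigma$ by the integer parts of $\mu_\sigma f$ on the net. Some cell contains at least $2^{k-1}(4k+1)^{-N}$ vectors, whereas a Hamming ball of radius $k/4$ contains at most $2^ke^{-k/8}$. For large $k$, two vectors $\sigma,\sigma'$ in that cell therefore differ in more than $k/4$ places.

The measure $(\mu_\sigma-\mu_{\sigma'})/2$ splits those pairs with error at most $1+8\eta\sqrt k$. Repeating on the remaining pairs gives
$$\operatorname{disc}(k)\le C\eta\sqrt k+C\log k+C_\eta.$$
Since $\eta$ is arbitrary, $\operatorname{disc}(k)=o(\sqrt k)$.

**Example 3.** Here $\|\mu\|=\sum_j\frac{2^{-j/2}}{3j}\sum_I|\mu(I)|$. Sort $2k$ points and assign them alternately to the two groups. Every interval then has $|\mu(I)|\le1$, so
$$\operatorname{disc}(k)\le\sum_j\frac{2^{-j/2}}{3j}\min(2^j,2k)=O(\sqrt k/\log k).$$
Under the uniform distribution, $\mathbb E\sum_I|F_n(I)-F(I)|\ge c\sqrt{2^j/n}$ whenever $2^j\le n$. Thus $\sqrt n\,\mathbb E\|F_n-F\|\ge c\sum_{j\le\log_2n}1/j\to\infty$, which is impossible for a bounded Donsker class.

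## References

Alexander, R. (1990). Geometric methods in the study of irregularities of distribution. *Combinatorica* 10.

Asi, H. and Duchi, J. C. (2020). Near instance-optimality in differential privacy. arXiv:2005.10630.

Asi, H., Ullman, J. and Zakynthinou, L. (2023). From robustness to privacy and back. *ICML*.

Avella-Medina, M. (2021). Privacy-preserving parametric inference: a case for robust statistics. *J. Amer. Statist. Assoc.* 116. arXiv:1911.10167.

Awan, J. and Cai, Z. (2025). One step to efficient synthetic data. *Statistica Sinica* 35.

Beck, J. (1981). Roth's estimate of the discrepancy of integer sequences is nearly sharp. *Combinatorica* 1.

Beck, J. and Chen, W. W. L. (1987). *Irregularities of Distribution*. Cambridge University Press.

Bertsekas, D. P. and Shreve, S. E. (1978). *Stochastic Optimal Control: The Discrete Time Case*. Academic Press.

Blanchard, M., Shetty, A. and Rakhlin, A. (2026). Characterizing online and private learnability under distributional constraints via generalized smoothness. arXiv:2602.20585.

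Blum, A., Ligett, K. and Roth, A. (2013). A learning theory approach to noninteractive database privacy. *J. ACM* 60.

Boedihardjo, M., Strohmer, T. and Vershynin, R. (2024). Private measures, random walks, and synthetic data. *Probab. Theory Related Fields* 189.

Ding, R., He, Y. and Zhu, Y. (2026). Minimax optimal differentially private synthetic data for smooth queries. arXiv:2602.01607.

Dinur, I. and Nissim, K. (2003). Revealing information while preserving privacy. *PODS*.

Dwork, C. and Roth, A. (2014). The algorithmic foundations of differential privacy. *Found. Trends Theor. Comput. Sci.* 9.

Fitzsimons, J. (2026). Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418.

Ghazi, B., Guzmán, C., Kamath, P., Knop, A., Kumar, R., Manurangsi, P. and Sachdeva, S. (2025). PREM: privately answering statistical queries with relative error. arXiv:2502.14809.

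Giné, E. and Zinn, J. (1991). Gaussian characterization of uniform Donsker classes of functions. *Ann. Probab.* 19.

Haghtalab, N., Roughgarden, T. and Shetty, A. (2020). Smoothed analysis of online and differentially private learning. *NeurIPS*.

Hardt, M. and Rothblum, G. N. (2010). A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*.

Hardt, M. and Talwar, K. (2010). On the geometry of differential privacy. *STOC*.

Heritier, S. and Ronchetti, E. (1994). Robust bounded-influence tests in general parametric models. *J. Amer. Statist. Assoc.* 89.

Hopkins, S. B., Kamath, G., Majid, M. and Narayanan, S. (2023). Robustness implies privacy in statistical estimation. *STOC*.

Laskowski, M. C. (1992). Vapnik–Chervonenkis classes of definable sets. *J. London Math. Soc.* 45.

Lei, J. (2011). Differentially private M-estimators. *NeurIPS*.

Matoušek, J. (1995). Tight upper bounds for the discrepancy of half-spaces. *Discrete Comput. Geom.* 13.

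Matoušek, J., Welzl, E. and Wernisch, L. (1993). Discrepancy and approximations for bounded VC-dimension. *Combinatorica* 13.

McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. *FOCS*.

Mendelson, S. (2011). Discrepancy, chaining and subgaussian processes. *Ann. Probab.* 39.

Muthukrishnan, S. and Nikolov, A. (2012). Optimal private halfspace counting via discrepancy. *STOC*.

Nikolov, A., Talwar, K. and Zhang, L. (2013). The geometry of differential privacy: the sparse and approximate cases. *STOC*.

Rubin, D. B. (1993). Discussion: statistical disclosure limitation. *J. Official Statist.* 9.

Smith, A. (2011). Privacy-preserving statistical estimation with optimal convergence rates. *STOC*.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Vapnik, V. N. and Chervonenkis, A. Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* 16.

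Wasserman, L. and Zhou, S. (2010). A statistical framework for differential privacy. *J. Amer. Statist. Assoc.* 105.

Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9.

Zou, Z. (2026). Pure differentially private query release via Laplace input smoothing. arXiv:2611.04721.
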